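# Synchronizing with Prior Knowledge: The Minimum Synchronization Time when Phases Are Not Equally Likely

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how quickly an observer can identify the phase of an optimally designed periodic binary sequence when the initial phase has a known distribution of full support. For equally likely phases the answer is within one symbol of the phase entropy $H$. In general there is a penalty, governed by $\Delta=\log(1+H)-\langle\log(1+I)\rangle$, where $I$ is the surprisal of the phase. We prove that the minimum synchronization time lies between $H+\Delta-O(1)$ and $H+\Delta+O(\log\log(4+H))$. It equals $H+\Delta+O(1)$, however the probabilities are arranged around the cycle, if every phase has surprisal above $\log^2(2+H)$. Without such a restriction the larger error term is unavoidable: rearranging the same probabilities can change the minimum by order $\log\log H$. The largest penalty at period $P$ is $(1+o(1))\log\log P$.

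## I. Introduction

Suppose that you get to choose the periodic signal to which someone else must synchronize. You know that the listener is more likely to tune in at some phases than at others. Can you arrange for the likely phases to be recognized quickly? Must the other phases pay for this? Does it matter whether the likely phases are neighbors?

Feldman and Crutchfield [1] introduced the *synchronization time* $\tau$, the mean number of symbols read before the phase is certain. They took the $P$ phases to be equally likely, and observed that de Bruijn sequences meet the entropy bound $\tau\ge\log P$. Sequences that come within one symbol of this bound exist at every period [2–4]. Later work extended $\tau$ to stochastic finite-state sources [5]. To our knowledge, the design problem for unequally likely phases has not been considered.

Source coding suggests an answer. The words that identify the phases form a prefix code, and the best prefix code has mean length within one bit of the entropy [6]. Here, though, all the words are read from one sequence. A short word that identifies one phase is forbidden everywhere else, and this lowers the information that the other symbols can carry. Forbidden words play a similar role in prefix-synchronized codes [7] and in non-overlapping codes, whose average length is studied in Ref. [8]. Those codes prohibit certain overlaps between codewords. Our words are forced to overlap, and the answer depends on exploiting this.

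Section II states the results. Section III derives the lower bound from a strengthened Kraft inequality. Sections IV and V construct and analyze sequences that give the upper bound. Section VI shows that the order of the phases can matter, and Sec. VII lists some remaining questions.

## II. Synchronization Time with a Prior

### A. Phases and Codewords

Logarithms are base 2. The constant $C$ and all implied constants are absolute.

Let $s$ be a binary sequence of least period $P\ge2$. A word is *unique* if it starts at exactly one phase. The *codeword* of phase $i$ is the shortest unique word starting there, and $\tau_i$ is its length. The codewords are prefix-free. A subword of $s$ that contains a unique word is itself unique, so
$$\tau_i\le d+\tau_{i+d}\qquad(d\ge0).\tag{1}$$

A *prior* $\pi$ gives each phase a positive probability. The *surprisal* of phase $i$ is $I_i=\log(1/\pi_i)$, and $H=\langle I\rangle$. Brackets denote an average over $\pi$ and over any other randomness present. We study
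$$\tau_{\min}(\pi)\equiv\min_s\sum_i\pi_i\tau_i ,$$
which is at least $H$. Define
$$\Delta\equiv\log\langle1+I\rangle-\langle\log(1+I)\rangle,\qquad \alpha\equiv\Pr\big(I\le\log^2(2+H)\big).$$
Thus $2^\Delta$ is the ratio of the arithmetic and geometric means of $1+I$, and $\alpha$ is the total weight of the very likely phases.

### B. Main Results

**Theorem 1.** *For every period and every prior,*
$$H+\Delta-C\;\le\;\tau_{\min}(\pi)\;\le\;H+\Delta+C+C\alpha\log\log(4+H).$$

When $\alpha=0$, this determines $\tau_{\min}$ to within a constant. The next result shows that no formula that ignores the order of the phases can have error $o(\log\log H)$ for all priors.

**Theorem 2.** *For every large $P$ there are two priors, rearrangements of each other, that have $H\sim\frac12\log P$ and whose values of $\tau_{\min}$ differ by at least $\frac16\log\log H-C$.*

### C. Small and Large Penalties

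With $z=(1+I)/(1+H)$, we can write $\Delta$ as the average of the nonnegative quantity $(z-1)\log e-\log z$. Hence $\Delta\ge\alpha(\log H-O(\log\log H))$ for large $H$. Theorem 1 therefore gives, uniformly over all priors,
$$\tau_{\min}-H=(1+o(1))\Delta+O(1)\qquad(H\to\infty).$$
For bounded $H$, both $\Delta$ and the penalty are bounded. So a family of priors can be synchronized within a bounded distance of the entropy if and only if $\Delta$ is bounded on it.

For example, the Zipf prior $\pi_i\propto1/i$ has $\Delta=O(1)$. The slightly steeper prior $\pi_i\propto1/(i\log i)$, $2\le i\le P+1$, has $\Delta\sim\frac12\log\log P$.

For an extreme case, give one phase probability $1-1/\log\log P$ and spread the rest evenly. Then $\Delta\ge\log\log P-\log\log\log P-O(1)$. Since always $\Delta\le\log(1+\log P)$,
$$\max_\pi\,[\tau_{\min}(\pi)-H]=\log\log P+O(\log\log\log P).$$

## III. The Lower Bound

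### A. Unique Words as Forbidden Words

The cost of forbidding a set of words depends on how they overlap [9]. We measure this with a second moment.

Let $\mathcal U$ be a nonempty prefix-free set of unique words, with weights $w_u\in(0,1]$. For a sequence of fair coins, put
$$y=\sum_u w_u2^{-|u|},\qquad \Omega=\sum_{u,v}\sum_{d=1}^{|u|-1}w_uw_v\Pr(u\text{ starts at }0,\ v\text{ starts at }d).$$

**Lemma 3.** *Suppose $\Omega\le4y$. Let $M\ge18/y$ be an integer such that no word of $\mathcal U$ is longer than $M$. Then, with $\epsilon=1/(4M)$,*
$$\sum_i2^{-(1-\epsilon)\tau_i}\le5.$$

*Proof.* The total weight of the occurrences starting in $M$ consecutive places has mean $My$ and variance at most $M(y+2\Omega)\le9My$. By Chebyshev's inequality, $2M$ coins avoid all unique words with probability at most $1/2$. So $2Mt$ coins do so with probability at most $2^{-t}$.

A proper prefix of a codeword contains no unique word. Therefore $\sum_{\tau_i>2Mt}2^{-\tau_i}\le2^{-t}$, and the sum in the lemma is at most $\sum_{t\ge0}2^{-t}2^{(t+1)/2}<5$. ∎

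### B. A Kraft Inequality for Synchronization

**Proposition 4.** *For every $s$ and all numbers $r_i$ with $\sum_i2^{-r_i}\le1/2$, there is an $\epsilon\in(0,1/4]$ such that*
$$\sum_i\frac{2^{-(1-\epsilon)\tau_i}}{\epsilon\,r_i}\le C.\tag{2}$$

*Proof.* Call a unique word *minimal* if no proper subword is unique. Each codeword ends in exactly one minimal word. The codewords ending in a given minimal word $u$ include $u$ and have distinct lengths. Define $r_u$ by summing over their phases: $2^{-r_u}=\sum2^{-r_i}$. Then $1\le r_u\le r_i$ for those phases.

Take $\mathcal U$ to be the minimal words of length at most $M$, with $w_u=1/r_u$, and write $y=y_M$. Summing a geometric series gives
$$\sum_{\tau_i\le M}2^{-\tau_i}/r_i\le2y_M.\tag{3}$$

We check that $\Omega\le4y$. Occurrences of minimal words cannot be nested. So if $v$ starts $d\ge1$ places after $u$ starts, it ends $d'\ge1$ places after $u$ ends. An overlapping pair has probability at most $2^{-|v|-d}=2^{-|u|-d'}$. There are four cases.

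- The terms with $d>r_u$ total at most $y\sum_u2^{1-r_u}\le y$.
- Symmetrically, the terms with $d'>r_v$ total at most $y$.
- Consider the remaining terms with $r_u\le r_v$. An occurrence of $u$ has at most $r_u$ such partners, since they start at distinct places. Each has weight at most $1/r_u$, so these terms total at most $y$.
- The remaining terms with $r_v<r_u$ likewise total at most $y$, by counting the places where the partners of $v$ end.

Now let $M$ be the least integer with $My_M\ge18$, and let $\epsilon=1/(4M)$. Since $y_{M-1}<18/(M-1)$, Eq. (3) shows that the phases with $\tau_i<M$ contribute $O(1)$ to Eq. (2).

For the other phases, $1/\epsilon\le4\tau_i$. If $r_i\ge\tau_i/2$, the term is at most $8\cdot2^{-(1-\epsilon)\tau_i}$, and Lemma 3 applies. If $r_i<\tau_i/2$, the term is at most $4\tau_i2^{-\tau_i/4}2^{-r_i}=O(2^{-r_i})$. ∎

Take $r_i=1+I_i$ and write $\tau=\sum\pi_i\tau_i$. Gibbs' inequality, applied to the terms of Eq. (2), gives
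$$H\le(1-\epsilon)\tau+\log\epsilon+\langle\log(1+I)\rangle+O(1).$$
We also have $\epsilon\tau\ge\epsilon H\ge\log[\epsilon(1+H)]-1$. Together these give $\tau\ge H+\Delta-O(1)$, the lower bound of Theorem 1.

## IV. Constructing the Sequence

Set $m=\lceil\log(1+H)\rceil+m_0$. The constant $m_0$ is chosen large enough for the inequalities below that require large $m$.

The plan is to use runs of $m$ zeros as markers, in the spirit of Gilbert [7]. Keeping such runs out of the other places costs $O(1)$ symbols on average. Where the surprisal is near $n$, we write a marker every $n$ symbols. Reading it takes $m$ symbols, but its position supplies $\log n$ bits. The net cost $m-\log n$ is the origin of $\Delta$.

The main difficulty is that a likely phase must not be confused with the far more numerous less likely ones. We therefore make each window announce its approximate surprisal, through parity checks that join its two ends.

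### A. Arcs and Labels

If $P\le m^3$, then $P$ is bounded and the upper bound is trivial. Otherwise we use a stopping rule on a randomly shifted dyadic grid.

Choose $U$ uniformly modulo $P$. The cuts of generation $g$ are $U+\lfloor aP/2^g\rfloor$ for $0\le a<2^g$. Put $R_g=(P/2^g)^{1/3}$. Starting with the whole cycle, split an arc $J$ of generation $g$ whenever
$$R_g>m+\log(1/\pi(J)).$$

From now on, "arc" means a final arc, and $R$ is its value of $R_g$. We have $R>m/2$ and $|J|=R^3+O(1)$. The *level* $n=n(J)$ is the largest multiple of 4 not exceeding $\min\{\log(1/\pi(J)),2R\}$. Then
$$n/2\le R\le m+n+4,\qquad \sum_J2^{-n(J)}=O(1).\tag{4}$$
For the last bound, note that the parent of an arc has probability above $2^{-1.3R}$. So generation $g$ has at most $2^{1+1.3R_g}$ arcs, and $\sum_J2^{-2R}=O(1)$.

By Eq. (4), a prefix code can give each end of each arc its own name, of length $n+O(1)$. At that end, inside the arc, we write a *label*. It consists of $110^{m+2}11$ followed by the name, with a 1 inserted after each bit of the name. Labels have length $O(R)$. The part of the arc between its labels is its *body*.

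No body will contain $0^{m+1}$. Labels are therefore unique words, the sequence has least period $P$, and
$$\tau_i\le|J|\quad\text{for every }i\text{ in the body of }J.\tag{5}$$

A *marker* is the word $110^m11$. In any occurrence of $0010$ or $0100$, the pair $00$ lies in a body and outside all markers.

A phase is *interior* if it lies in a body, at distance at least $40R$ from both labels. An arc is *heavy* if $n\le m^2/4$, and *light* otherwise.

### B. Heavy Arcs

A heavy arc has $|J|=O(m^6)$. Put
$$\ell(J)=n+m+\lceil\log(m^3|J|)\rceil\le m^2 .$$
Draft each heavy body with independent fair coins. A *key* is a subword of the drafted body, of length $\ell(J)$, that begins with $0010$, ends with $0100$, and avoids $0^m$. Any occurrence of a key meets a body and contains no whole label, so it lies within one arc.

In a word independent of these drafts, the probability that some key ends at a given place is at most
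$$\eta\equiv\sum_{J\text{ heavy}}|J|2^{-\ell(J)}=O(2^{-m}/m^3).\tag{6}$$
The same bound holds in a drafted heavy arc, if we disregard each key's occurrence at its place of origin. Indeed, to compare a window of coins with a shifted window, reveal the coins in the direction that makes each one fresh when it is compared.

*Reject* a heavy arc if its drafted body contains $0^m$, or if the drafted arc contains a key away from that key's origin. Rejection has probability $O(m^62^{-m})$. Replace each rejected body by 1's and keep the other drafts. The list of keys is left unchanged. Light arcs will contain no keys, so the keys of accepted arcs are unique words.

Let $i$ be interior, and consider the windows of length $\ell(J)$ starting at $i+4t$, for $0\le t<m/8$. They have the required first and last four symbols independently, each with probability $2^{-8}$. Write $\bar\tau_i$ for the mean of $\tau_i$. Equations (1) and (5) give
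$$\bar\tau_i\le\ell(J)+O(1)=n+m+O(\log m).\tag{7}$$

### C. Light Arcs: Types

In a light arc, $m<2\sqrt n$ and $|J|=O(n^3)$. Regard the arc as an interval of integers, and smooth the surprisal by setting
$$\lambda_i=\min_{t\in J}\Big[\min(I_t,\,n+\log|J|)+\frac{|i-t|}{20}\Big].$$
Then $\lambda$ changes by at most $1/20$ per step, and
$$n\le\lambda_i\le\min(I_i,\,n+4\log n),\qquad\sum_i2^{-\lambda_i}=O(1),\tag{8}$$
where the sum covers all light arcs.

Let $\delta_k(i)$ be $\lambda_i$ minus the minimum of $\lambda$ over the positions of $J$ within $5\cdot4^k$ of $i$. Set $\delta_k=0$ on heavy arcs. Equation (8) gives $\langle2^{\delta_k}\rangle=O(4^k)$, and hence
$$\langle\delta_k\rangle=O(k).\tag{9}$$

Choose one integer $\rho$ uniformly modulo $2^P$. For each light arc, independently choose a shift $V_J$ uniformly modulo $n$. The *grid points* are the integers congruent to $V_J$ modulo $n$. The *offset* of $i$ is the $j\in\{0,\dots,n-1\}$ for which $i+j$ is a grid point. The positions with the same $i+j$ form the *frame* of that grid point.

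Put $K=\lfloor\frac14\log n\rfloor$. For $8\le k\le K$, a *$k$-block* is the set of positions of a frame with a given value of $\lfloor j/4^k\rfloor$. Its *class* $c_k$ is the minimum of $\lambda$ on its intersection with $J$, rounded down to $\rho+2^k\mathbb Z$. We write $c_{k+1}$ for the class of its parent block, with $c_{K+1}\equiv n$. The *type* of a phase lists its level and the classes of its blocks:
$$\chi=(n,c_K,\dots,c_8).$$
The type determines $\lambda_i$ to within $O(1)$.

On a $k$-block we have $\lambda\ge c_{k+1}$. For $t\in J$ at distance $x$ from the block,
$$\lambda_t-c_{k+1}\le x/20+4^k/5+2^{k+1}.\tag{10}$$
For $k=K$ this follows from Eq. (8). In particular, given $c_{k+1}$, fewer than $4^k$ values of $c_k$ are possible.

Fix $U$ and $\rho$. Let $p(\chi)$ be the distribution of the type under $\pi$ and the random shifts, with one dummy type for all phases of heavy arcs. We use the marginals and conditionals of $p$ to build two codes.

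- Encode the light levels by a prefix code with lengths $\lceil\log(2/(p(n)+n^{-2}))\rceil$. Call its words *level words*.
- Given $(n,c_K,\dots,c_{k+1})$, assign the possible values of $c_k$ disjoint sets $A\subset\{0,1\}^{3k}$, of sizes $\lceil(8^k-4^k)\,p(c_k\mid n,c_K,\dots,c_{k+1})\rceil$. These sizes sum to at most $8^k$.

Let $Q(\chi)$ be $2^{-(\text{length of the level word})}$ times the product over $k$ of the densities $|A|/8^k$. Since $\prod_k(1-2^{-k})>0$ and each $A$ is nonempty,
$$p(\chi)=O(Q(\chi)),\qquad\log(1/Q(\chi))=O(\log^2n).\tag{11}$$

### D. Light Arcs: Symbols

*Beacons.* At each grid point $b$ for which $[b-n,b+n)$ lies in the body, start a marker. Write the level word on the next positions congruent to $b$ modulo 4. The marker and level word form a *beacon*, which lies in $[b,b+3\sqrt n)$.

*Fields.* In the frame of each beacon, take the $K$-blocks whose offsets all lie in $[10\sqrt n,\,n-10\sqrt n]$, together with all their sub-blocks. Put
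$$m'=m-\lceil\log n\rceil,\qquad G_k=6k2^k,$$
and note that $G_k+2^{k+1}\le4^k/5$ for $k\ge8$.

For each selected $k$-block $[a,a+4^k)$, let $a'=a+c_{k+1}+m'$. Its *left field* and *right field* consist of the $3k$ positions congruent to $b+2^k$ modulo $2^{k+1}$ in, respectively,
$$[a+4^k,\ a+4^k+G_k)\qquad\text{and}\qquad[a'-G_k,\ a').$$
Join corresponding positions of the two fields by *links*.

Since $|c_{k+1}+m'-n|\le3\sqrt n$, the left field lies in $(b-n+3\sqrt n,\,b)$ and the right field lies in $(b+3\sqrt n,\,b+n)$. Fields therefore avoid beacons. Every link is longer than $m$.

The left fields of one beacon are disjoint, and so are its right fields. Indeed, different $k$ use different residues, and by Eq. (10) $a'$ increases by more than $G_k$ from one $k$-block to the next. The links thus form disjoint increasing paths.

*The draft.* Put independent fair coins in all body positions outside beacons and right fields. Working from left to right, set each right field equal to its left field plus, modulo 2, an independent uniform element of its block's set $A$.

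*Two repairs.* Call a body position outside the markers a *guard* if it is congruent to $V_J+1$ modulo 2. Call it *plain* if it is congruent to $V_J+2$ modulo 4. Both kinds carry independent coins in the draft. Only guards will be changed.

First, scan from left to right, setting a guard to 1 whenever the preceding $m-2$ symbols are zeros. This removes every $0^m$ from the body outside the markers.

Second, locate all occurrences of keys in the resulting arc. For each one, ending at $t$ say, set all guards in $[t-m^2,t+m^2]$ to 1. This destroys the occurrence, because its final $00$ includes a guard.

The second repair creates no new occurrence of a key. Such an occurrence would contain a changed bit in one of these intervals. Keys have length at most $m^2$, so its initial or final $00$ would also lie in that interval. That pair includes a guard, which is now 1.

This completes the sequence. Markers occur in it only at beacons.

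## V. Synchronization Time of the Construction

### A. A Single Phase

Fix $U$, $\rho$, a light arc $J$, and its shift $V_J$. Call $i\in J$ *good* if $[i-2n,i+12n]$ lies in the body and its offset $j$ lies in $[20\sqrt n,\,n-20\sqrt n]$. For a good phase, put
$$L_0=\lceil\lambda_i\rceil+m'.$$
The window $[i,i+L_0)$ contains the beacon at $i+j$ and both fields of every block containing $i$. It meets no other beacon, and it ends at least $17\sqrt n$ before the next one.

*Rivals.* Any phase showing the same $L_0$ symbols has the same offset and type. The marker identifies the offset, and the level word identifies $n$. Once $n,c_K,\dots,c_{k+1}$ are known, the positions of the two fields at scale $k$ are known, and their sum identifies $c_k$.

Let $\nu(j,\chi)$ be the sum of $2^{-\lambda_t}$ over all phases $t$ of offset $j$ and type $\chi$, averaged over all the shifts. By Eq. (8),
$$\sum_{j,\chi}\nu(j,\chi)=O(1).\tag{12}$$
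The mean number of phases in other arcs with the offset and type of $i$ is $O(2^{\lambda_i}\nu(j,\chi))$. The shifts and contents of those arcs are independent of the draft of $J$.

*Stray links.* Let $\sigma$ count the links inside the window that belong to blocks not containing $i$. They all belong to the beacon at $i+j$, since each link straddles its own beacon.

An earlier $k$-block contributes only if it is adjacent and $i$ is within $G_k$ of the start of its own block. A later block, starting at $a$ and with parent class $c_{k+1}$, contributes only if
$$a-i<G_k+1+\lambda_i-c_{k+1}.$$
By Eq. (10) it too must be adjacent. Then $\lambda_i-c_{k+1}\le\delta_k(i)+2^{k+1}$.

So scale $k$ contributes at most $6k$ links, and does so for a fraction $O((k2^k+\delta_k(i))/4^k)$ of the offsets. Set $\sigma=0$ for phases that are not good. Averaging over phases and shifts, and using Eq. (9), we find
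$$\sigma=O(\log^2n),\qquad\langle\sigma\rangle=O\Big(\sum_kk^22^{-k}\Big)=O(1).\tag{13}$$

*Randomness of the draft.* Condition on the elements drawn from the sets $A$. The links form disjoint increasing paths, so the drafted window is uniform among the words that carry the beacon and satisfy the links inside the window. A specified word is compatible with at most one choice of the elements for the blocks containing $i$. Its probability is therefore at most $2^{-L_0+m+4+\sigma}/Q(\chi)$.

Lengthening the window by $z$, up to a total length of $12n$, adds at least $z/3-1$ guards, because markers occupy at most $z/6$ of the added positions. Hence, for every word $w$,
$$\Pr\big(\text{draft on }[i,i+L_0+z)\text{ equals }w\big)=O\Big(\frac{n\,2^{\sigma-\lambda_i-z/3}}{Q(\chi)}\Big).\tag{14}$$

*Cost of the repairs.* On $[i,i+12n)$, let $Y_1$ count the occurrences of $0^{m-2}$ in the draft, and let $Y_2$ count the bits changed by the second repair. Put $Y=1+Y_1+mY_2$.

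A stretch of $m-2$ positions that avoids the beacons is uniformly distributed. Markers contribute $O(1)$ to $Y_1$. There are $O(m+\log n)$ other stretches meeting level words, and their guards make each one zero with probability $O(2^{-m/2})$. By Eq. (6), $Y_2$ has mean at most $12n(2m^2+1)\eta$. Since $\log n\le m+n2^{-m}$, the mean of $Y$ is
$$\bar Y=O(1+n2^{-m}).\tag{15}$$

Suppose we know the final window, of length at most $12n$, and know that $Y\le y$. The number of ways to undo the second repair is at most
$$\sum_{f\le y/m}\binom{12n}{f}\le2^y(1+2^{-m})^{12n}\le2^{y+18n2^{-m}}.$$
After that, a bit changed by the first repair is either the first 1 of the window or a 1 preceded in the window by $0^{m-2}$. There are at most $1+Y_1\le y$ such bits. So the drafted window lies in a list of at most $2^{2y+18n2^{-m}}$ words that depends only on the final window and on $y$.

*Collisions.* Take $y=z/12$, and apply Eq. (14) to the list of each possible rival. The probability that a phase in another arc agrees with $i$ for $L_0+z\le12n$ symbols is at most
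$$\Pr(Y>z/12)+O(2^{X-z/6}),\qquad X\equiv\log\Big(1+\frac{n\nu(j,\chi)}{Q(\chi)}\Big)+\sigma+18n2^{-m}.$$
These probabilities, each capped at 1, sum over $z$ to $O(1+\bar Y+X)$.

Two cases remain, and the plain positions handle both.

- A rival in the same arc is displaced by a multiple of $n$. Each plain bit of the window is then compared with another plain bit, a fixed bit, or a bit of another arc. Revealing the coins as in Sec. IV B shows that agreement for $L_0$ symbols has probability at most $2^{-n/5}$.
- Other arcs of level $n$ contain $O(n^32^n)$ phases, by Eq. (4). Each agrees with $i$ for $12n$ symbols with probability at most $2^{-2n}$.

By Eq. (5), these events add $O(1)$ to the mean. For every good phase, then,
$$\bar\tau_i\le L_0+O(1+X).\tag{16}$$
In particular, Eqs. (11)–(13) give $\bar\tau_i\le n+O(\sqrt n+n2^{-m})$.

### B. Averaging over Phases

We now show that $\langle X\rangle=O(1)$, where $X=0$ for phases that are not good. We have $\langle\sigma\rangle=O(1)$ and $\langle n\rangle2^{-m}\le H2^{-m}\le1$, so only the logarithm needs attention.

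Let $\varphi$ be the random phase. With $U$ and $\rho$ fixed, let $\theta=\Pr(\chi\mid\varphi)$ be the conditional probability of the type that actually occurs. By Eq. (11),
$$\log\Big(1+\frac{n\nu}{Q}\Big)\le O(1)+\log\frac1\theta+\log\Big(1+\frac{\theta n\nu}{p(\chi)}\Big).$$
Each offset has probability $1/n$. The mean of $\theta n\nu/p(\chi)$ is therefore at most
$$\sum_{j,\chi}\nu(j,\chi)\,\frac{\sum_i\pi_i\Pr(\chi\mid i)}{p(\chi)}=O(1),$$
by Eq. (12). The mean of $\log(1/\theta)$ is the conditional entropy $H[\chi\mid\varphi]$.

To bound this entropy, round $\lambda_\varphi$ down to $\rho+2^k\mathbb Z$ and write the result as $c_k+2^kd_k$. Set $d_k=0$ when $c_k$ is undefined. The phase and the nonnegative integers $d_k$ determine the type. Averaging over $\rho$ as well gives
$$\langle d_k\rangle\le\frac{\langle\delta_k\rangle+1}{2^k}=O(k2^{-k}).$$
A nonnegative integer variable of mean $\mu$ has entropy at most $(1+\mu)\log(1+\mu)-\mu\log\mu$, that of the geometric distribution. Thus the average over $\rho$ of $H[\chi\mid\varphi]$ is $O(\sum_kk^22^{-k})=O(1)$, as required.

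### C. Completing the Upper Bound

An interior phase of a light arc fails to be good with probability $O(1/\sqrt n)$ over the shift. When it does, a good phase follows within $O(\sqrt n)$ steps. By Eqs. (1) and (16), its mean synchronization time is then at most $L_0+O(\sqrt n+n2^{-m})$. These phases add $O(1)$ to the overall average.

We have also shown that every interior phase, heavy or light, has mean synchronization time $O(R)$. A noninterior phase near the left end of its arc waits for an interior one, at total mean cost $O(R)$. One near the right end reads the first label of the next arc, at cost $O(R+R')$, where $R'$ belongs to that arc.

In either case there is a generation $g$ such that the cost is $O(R_g)$ and the phase is within $O(R_g)$ of a cut of generation $g$. For a fixed phase and generation, this has probability $O(R_g^{-2})$ over $U$. The noninterior phases thus add $O(\sum_{R_g\ge1}R_g^{-1})=O(1)$.

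Altogether, the mean synchronization time is at most $m+\langle F\rangle+O(1)$. Here $F=\lambda-\log n$ on light arcs, and $F=n+O(\log m)$ on heavy arcs by Eq. (7).

On a light arc, $\lambda\le\min(I,2n)$ gives $F\le I-\log(1+I)+2$. On a heavy arc, $n\le\min(I,m^2/4)$ gives
$$F\le I-\log(1+I)+O(\log m).$$
This last error term is $O(1)$ when $H$ is bounded. It can be dropped when $H$ is large and $I>\log^2(2+H)$, because then $F\le m^2/3\le I-\log(1+I)$.

Some outcome of the construction therefore has
$$\sum_i\pi_i\tau_i\le H+\Delta+O(1+\alpha\log m).$$
This completes the proof of Theorem 1. ∎

## VI. The Order of the Phases

In this section $P$ is large, $h=\log\log P$, $k=\lfloor h^{1/3}\rfloor$, and $B=2^k$. Divide probability $1/2$ equally among $B$ *favored* phases, and divide the other half equally among the remaining *ordinary* phases. Then $H=\frac12(\log P+k)+O(1)$.

### A. Consecutive Favored Phases

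Let the favored phases be $0,\dots,B-1$. We show that every sequence has
$$\sum_i\pi_i\tau_i\ge H+h/2-O(1).\tag{17}$$

Whenever Lemma 3 applies with $M=\lceil18/y\rceil$, Gibbs' inequality shows that the ordinary phases have average synchronization time at least
$$\log P+y2^h/76-O(1).\tag{18}$$

Put $\ell=\lfloor h-2\log h\rfloor$. If some codeword has length at most $\ell$, extend it to a unique word of length $\ell$. This single word, with weight 1, has $\Omega\le y$ and $y2^h\ge h^2$. Equation (18) then proves Eq. (17). So assume that all codewords are longer than $\ell$.

We use the halving argument from sequential prediction [10]. Let $N(w)$ count the occurrences of $w$ in $s_0\cdots s_{2B-1}$, and let $\psi(w)$ be a symbol $a$ that maximizes $N(aw)$. For $0\le t<t+L<2B$, say that $(t,L)$ is an *error* if
$$s_t\ne\psi(s_{t+1}\cdots s_{t+L}).$$
At an error, extending the word to the left at least halves its count. Each right endpoint $t+L$ therefore has at most $k+1$ errors. So we can fix an $L$ with $1\le L\le h/2$ that has $O(Bk/h)$ errors.

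Call a favored phase $i$ *predictable* if no $(t,L)$ with $i\le t<i+2k$ is an error. All but a fraction $O(k^2/h)$ of the favored phases are predictable. Let $\mathcal U$ consist of the codewords of predictable phases that have length at most $2h$, with unit weights.

Suppose that some word of $\mathcal U$ starts at 0 and that $v\in\mathcal U$ starts at $d\le2k$. Since $2k+L\le\ell$, the first $d$ symbols are determined from $v$ by repeated use of $\psi$. For given $v$ and $d$, this event has probability at most $2^{-|v|-d}$. Overlaps with $d>2k$ have total probability at most $B2^{-|v|-d}$.

Hence $\Omega\le2y$. Also $y\le B2^{-\ell}$, so $18/y\ge2h$, and Eq. (18) holds. If $\mathcal U$ is empty, it holds with $y=0$ by Kraft's inequality.

There are at least $B/2$ predictable phases, and their values of $2^{-\tau_i}$ sum to at most $y+2^{-h}$. By convexity, their average synchronization time is at least
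$$k+h-1-\log(1+y2^h).$$
The other favored phases have $\tau_i>\ell$. Including them lowers this bound by $O((k^2/h)(k+\log h))=O(1)$. Since $x/76-\log(1+x)$ is bounded below for $x\ge0$, averaging with Eq. (18) gives Eq. (17).

### B. Separated Favored Phases

Put $q=\lceil h\rceil+m_0+5$, $b=\lceil\log k\rceil+2$, and $k'=k-\lfloor\log k\rfloor+7$. Consider the words $x0^qx'$ in which $x$ and $x'$ both begin and end with 1, avoid $0^b$, and have total length $k'$. A union bound over the positions of $0^b$ shows that there are at least $(k'-1)2^{k'}/32\ge B$ such words. Choose $B$ of them and form
$$\Gamma=1\,0^b\,u_1\,0^b\,u_2\cdots0^b\,u_B\,0^b\,1 .$$

Take the sequence constructed above for the uniform prior on $P-|\Gamma|$ phases. Its synchronization time is at most $\log P+O(1)$, its arcs have length $O(\log^3P)$, and it avoids $0^q$. Insert $\Gamma$ between two arcs, and let the favored phases be the starts of the $u_a$.

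Each $u_a$ is unique. Any occurrence of it aligns its run $0^q$ with that of some $u_c$. It cannot extend beyond $u_c$ on either side, since it would then end in a 0 on that side or contain $0^b$ in $x$ or $x'$. The lengths are equal, so $a=c$. The favored phases thus have
$$\tau_i\le q+k'=h+k-\log k+O(1).$$

The labels remain unique and $|\Gamma|=O(\log P)$, so every phase synchronizes within $O(\log^3P)$ symbols. An old codeword is spoiled only if it crossed the insertion point or acquires a new occurrence. New occurrences start at $O(\log^3P)$ places, and each place accounts for at most one old codeword. So only $O(\log^3P)$ phases are affected, and the ordinary phases still average at most $\log P+O(1)$.

For this arrangement,
$$\tau_{\min}\le H+\tfrac12(h-\log k)+O(1).$$
This is below the bound of Eq. (17) by $\frac12\log k-O(1)=\frac16\log\log H-O(1)$, which proves Theorem 2. ∎

## VII. Discussion and Conclusion

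We asked whether the entropy bound on synchronization time remains attainable when phases are not equally likely. It is attainable to within a constant exactly when the arithmetic and geometric means of $1+I$ are comparable. When they are not, the short codewords delay the long ones, and $\Delta$ measures the best compromise. The arrangement of the probabilities changes the optimum by only a bounded amount unless some phases are very likely. Its largest possible effect is of order $\log\log H$.

Several questions remain. First, what function of the arrangement determines $\tau_{\min}$ to within a constant when $\alpha$ is large? Second, Proposition 4 constrains the whole list of times $\tau_i$, whereas our construction controls only their average. Is there a converse that meets a separate deadline at every phase? Third, we have made no attempt to optimize the constants, which are large. Finding good sequences for a given prior at moderate periods will need other methods.

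## References

1. D. P. Feldman and J. P. Crutchfield, "Synchronizing to periodicity: The transient information and synchronization time of periodic sequences," arXiv:nlin/0208040 (2002).
2. A. Lempel, "m-ary closed sequences," *J. Combin. Theory* **10**, 253 (1971).
3. D. Gabric, Š. Holub, and J. Shallit, "Maximal state complexity and generalized de Bruijn words," arXiv:1903.05442.
4. A. Nellore and R. Ward, "Arbitrary-length analogs to de Bruijn sequences," arXiv:2108.07759.
5. J. P. Crutchfield, C. J. Ellison, R. G. James, and J. R. Mahoney, "Synchronization and control in intrinsic and designed computation," arXiv:1007.5354.
6. T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. (Wiley, 2006).
7. E. N. Gilbert, "Synchronization of binary messages," *IRE Trans. Inform. Theory* **6**, 470 (1960).
8. G. Wang and Q. Wang, "On the maximum size of variable-length non-overlapping codes," arXiv:2402.18896.
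9. L. J. Guibas and A. M. Odlyzko, "String overlaps, pattern matching, and nontransitive games," *J. Combin. Theory A* **30**, 183 (1981).
10. N. Littlestone, "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," *Machine Learning* **2**, 285 (1988).
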